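# On the limit distribution of the stochastic approximation Monte Carlo estimator when the weights converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2009) showed, under drift and minorization conditions, that the dynamically weighted samples of stochastic approximation Monte Carlo (SAMC) give consistent estimates of integrals. We determine the error of this estimator for the standard gain $t_0/\max(t_0,t)$ and an irreducible Metropolis–Hastings sampler, on the event that the weights converge. This event has probability one in Liang's setting, and on it no mixing rate is needed. For a square-integrable function, the estimator is $\sqrt n$-consistent if and only if the ordinary Metropolis–Hastings estimator has finite asymptotic variance. It is then asymptotically normal, with the variance of an oracle sampler that knows the limiting weights. Limit laws with larger normalizations also pass from the oracle to SAMC, provided the normalization bounds the oracle's expected maximal partial sum.

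## 1. Introduction

A Metropolis–Hastings (MH) chain can spend a very long time near one mode of its target. The Wang–Landau algorithm (Wang and Landau, 2001) and SAMC (Liang et al., 2007) counter this by penalizing regions that have been visited too often. Let $f$ be the target density on $\mathcal X$, let $E_1,\dots,E_m$ partition $\mathcal X$, and let $J(x)$ be the index of the subregion containing $x$. At iteration $t$, SAMC makes one MH move for the density proportional to $e^{-\theta_{tJ(x)}}f(x)$, and then adjusts $\theta_t\in\mathbb R^m$. Liang (2009) proposed to estimate $f(h)=\int h(x)f(x)\,dx$ by

$$
\hat h_n=\frac{\sum_{t=1}^n w_t\,h(x_t)}{\sum_{t=1}^n w_t},\qquad w_t=e^{\theta_{tJ(x_t)}}. \tag{1}
$$

His Theorem 2.1 says that, under geometric drift and minorization conditions, a draw from the weighted sample is asymptotically distributed as $f$. It gives no error rate.

Fort et al. (2015, 2017) proved convergence of the untruncated weights, and laws of large numbers for bounded $h$, for uniformly ergodic kernels. The first paper also gives a central limit theorem (CLT) for the weights. CLTs for averages of adaptive chains are known under uniform ergodicity (see Laitinen and Vihola, 2024), geometric drift (Andrieu and Moulines, 2006; Fort et al., 2014) and polynomial drift (Atchadé and Fort, 2012). The drift-based results require $h$ to be dominated by a power, below $1/2$, of the drift function. Adaptation is known to cost nothing asymptotically in adaptive importance sampling (Delyon and Portier, 2018) and in adaptively biased diffusions (Benaïm and Bréhier, 2019).

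Much more is known for a fixed reversible chain. Finite asymptotic variance implies the CLT (Kipnis and Varadhan, 1986), and for square-integrable functions it is necessary even for tightness (Brown et al., 2026). The adaptive theory falls short of this. For instance, in the heavy-tailed example of Atchadé and Fort (2012), the adaptive CLT needs a tail index above 4, whereas an index above 2 suffices for a fixed chain.

This paper closes the gap for SAMC with the gain $t_0/\max(t_0,t)$ used by Liang (2009). We assume that the MH sampler is irreducible, and work on the event that $\theta_t$ converges. On that event we prove the following.

(i) The limit of $\theta_t$ is the correct one, and $\hat h_n\to f(h)$ in probability for every $h\in L^1(f)$ (Theorem 2.1).

(ii) For $h\in L^2(f)$, the error has asymptotically the same law as that of the oracle, on any regular scale that bounds the oracle's expected maximal partial sums (Theorem 2.2).

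(iii) For $h\in L^2(f)$, the estimator is $\sqrt n$-consistent exactly when ordinary MH has finite asymptotic variance for $h$. It then satisfies the CLT with the oracle variance (Theorem 2.3).

To our knowledge, (iii) is the first CLT for a continually adapted MCMC sampler that asks no more of the kernels than the Kipnis–Varadhan condition. Under Liang's conditions it gives the CLT for all of $L^2(f)$. We do not treat gains larger than order $1/t$, and we give no new criterion for the convergence of $\theta_t$.

The proof first slows the chain down so that all its kernels are reversible for $f$. It then controls the effect of adaptation by an energy estimate for densities, which replaces the usual perturbation of the Poisson equation.

## 2. Accuracy of SAMC for Monte Carlo integration

### 2.1. A short review of SAMC and its oracle

Conditions $(B_1)$ (irreducibility) and $(B_2)$ (the gain) are stated in the Appendix, and $(B_1)$ is in force throughout. Let $|\cdot|$ be the maximum norm on $\mathbb R^m$, and let $\pi$ be a probability vector with positive entries. Let $P_\theta$ be the MH kernel with proposal density $q$ and target proportional to $e^{-\theta_{J(x)}}f(x)$. Thus $P_0$ is the ordinary MH kernel for $f$.

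**SAMC algorithm.** Start from any $x_1$ and any fixed $\theta_1$, and repeat:

(i) Draw $x_{t+1}$ from $P_{\theta_t}(x_t,\cdot)$.

(ii) Set $\theta_{t+1}=\theta_t+\gamma_{t+1}(\mathbf e_t-\pi)$, where $\mathbf e_t$ is the unit vector with index $J(x_t)$.

One may equally use $J(x_{t+1})$ in step (ii). Liang (2009) also adds a constant vector when $\theta_t$ leaves a very large box. We omit this step, which changes neither the samples nor the differences $\theta_{ti}-\theta_{tj}$.

Put $\theta^*_i=\log\{f(E_i)/\pi_i\}$, $w^*(x)=e^{\theta^*_{J(x)}}$ and

$$
\Omega_c=\{\theta_t\text{ converges in }\mathbb R^m\}.
$$

Adding a constant vector to $\theta_1$ does not affect (1), and $\sum_i\theta_{ti}$ does not depend on $t$. We may therefore assume that $\sum_i\theta_{ti}=\sum_i\theta_i^*$.

The *oracle* is the stationary chain $(x_t^*)$ with kernel $P_{\theta^*}$ and marginal density $f/w^*$. With $\bar h=h-f(h)$, write

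$$
S_n=\sum_{t=1}^n w_t\bar h(x_t),\qquad S_n^*=\sum_{t=1}^n w^*(x^*_t)\bar h(x^*_t).
$$

Off the diagonal, $e^{-\theta_{J(x)}}f(x)P_\theta(x,dx')=k_\theta(x,x')\,dx'$, where

$$
k_\theta(x,x')=\min\{e^{-\theta_{J(x)}}f(x)q(x,x'),\ e^{-\theta_{J(x')}}f(x')q(x',x)\}.
$$

This function is symmetric and satisfies

$$
k_\theta\le e^{|\theta-\theta'|}k_{\theta'}. \tag{2}
$$

Define

$$
\mathcal E_\theta(u)=\tfrac12\iint|u(x)-u(x')|^2k_\theta(x,x')\,dx\,dx',\qquad 
H_\theta(h)=\sup_{u}\{2f(\bar hu)-\mathcal E_\theta(u)\},
$$

the supremum being over bounded real $u$. By (2), $H_\theta(h)$ is finite for all $\theta$ or for none. By irreducibility, $\mathcal E_\theta(u)=0$ only if $u$ is $f$-a.e. constant.

We recall the theorem of Kipnis and Varadhan (1986). Consider a stationary ergodic reversible chain with kernel $P$, and a centred $g\in L^2$. Let $H=\sup_u\{2\langle g,u\rangle-\langle u,(I-P)u\rangle\}$, which equals $\langle g,(I-P)^{-1}g\rangle$ in the spectral sense. The asymptotic variance of $n^{-1/2}\sum_{t\le n}g(x_t)$ is $2H-\|g\|^2$. If $H<\infty$, these sums converge to the centred normal law with that variance.

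For $h\in L^2(f)$, ordinary MH thus has asymptotic variance $2H_0(h)-f(\bar h^2)$, and the oracle has asymptotic variance

$$
\sigma^2(h)=2H_{\theta^*}(h)-f(w^*\bar h^2). \tag{3}
$$

### 2.2. Comparison of SAMC with a fixed kernel

Call $(x_t,\theta_t)_{t\ge1}$ a *run* if $x_{t+1}$ has law $P_{\theta_t}(x_t,\cdot)$ given the past, and $|\theta_{t+1}-\theta_t|\le t_0/t$. SAMC under $(B_2)$ is a run, and so is the oracle, with $\theta_t\equiv\theta^*$. This subsection applies to any run.

Fix $\theta^\circ\in\mathbb R^m$ and set $\kappa=\frac12\min_ie^{\theta_i^\circ}$. We turn the importance weights into holding times, a device used by Sahu and Zhigljavsky (2003) and Malefaki and Iliopoulos (2008). Given the run, let $G_t\ge1$ be independent geometric variables with success probabilities $\min(1,\kappa/w_t)$. Put $\tau_0=0$, $\tau_n=G_1+\dots+G_n$ and

$$
(Z_s,\vartheta_s)=(x_t,\theta_t)\qquad\text{for }\tau_{t-1}<s\le\tau_t .
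$$

We call the new time units *ticks*. Let $\mathcal F_s$ record the states, parameters and iteration numbers up to tick $s$. When $|\vartheta_s-\theta^\circ|\le\frac12$, the law of $Z_{s+1}$ given $\mathcal F_s$ is $Q_{\vartheta_s}(Z_s,\cdot)$, where

$$
Q_\theta=I+\kappa e^{-\theta_{J(\cdot)}}(P_\theta-I).
$$

Write $Q=Q_{\theta^\circ}$. By the choice of $\kappa$, $R=2Q-I$ is an $f$-reversible Markov kernel, so $0\le Q\le I$ on $L^2(f)$. Put $c_\theta=k_\theta/(2k_{\theta^\circ})$, with $c_\theta=\frac12$ where $k_{\theta^\circ}=0$. Then

$$
Q_\theta u(x)=u(x)+\int c_\theta(x,x')\{u(x')-u(x)\}R(x,dx'). \tag{4}
$$

The function $c_\theta$ is symmetric. For $\theta,\theta'$ within $\frac12$ of $\theta^\circ$, (2) gives

$$
0<c_\theta<1,\qquad c_{\theta^\circ}=\tfrac12,\qquad |c_\theta-c_{\theta'}|\le|\theta-\theta'|. \tag{5}
$$

Let $K_0=\kappa^{-1}\exp(\max_i\theta^\circ_i+\frac12)$, $D=\max(1,2K_0t_0)$ and $0<\eta\le\frac12$. An *$\eta$-regular process* is an adapted sequence $(Z_s,\vartheta_s)_{s\ge s_0}$, with $s_0\ge D/\eta$, together with an event $B\in\mathcal F_{s_0}$. We require that $\mathbb P(B,Z_{s_0}\in\cdot)$ have a bounded density with respect to $f$. On $B$, we require that $Z_{s+1}$ have conditional law $Q_{\vartheta_s}(Z_s,\cdot)$ and that

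$$
|\vartheta_s-\theta^\circ|\le\eta,\qquad|\vartheta_{s+1}-\vartheta_s|\le D/s\qquad(s\ge s_0). \tag{6}
$$

**Lemma 2.1.** *Let $\Omega'\in\mathcal F_\infty$ be contained in $\{\limsup_t|\theta_t-\theta^\circ|<\eta\}$, and let $\varepsilon>0$. On an enlarged probability space there is an $\eta$-regular process with $\mathbb P(\Omega'\triangle B)\le\varepsilon$ that equals the slowed run on $B$, outside an event of probability at most $\varepsilon$.*

**Proof.** On $\Omega'$, the conditional means of the $G_t$ are eventually at most $K_0$. The strong law, applied given the run, shows that $\tau_t\le2K_0t$ for large $t$. Hence (6) holds at all large ticks. The chain also leaves $x_1$ eventually, because $\theta_t$ is bounded and so, by $(B_1)$ and (2), the probability of leaving is bounded below.

Choose $s_0\ge D/\eta$ so large that some $B'\in\mathcal F_{s_0}$ approximates $\Omega'$ and that, on all but a small part of $\Omega'$, the chain has moved by tick $s_0$ and (6) holds from then on. Remove from $B'$ the outcomes in which the chain has not moved by tick $s_0$ or $|\vartheta_{s_0}-\theta^\circ|>\eta$. A move lands in a given $f$-null set with probability zero, so $Z_{s_0}$ has a density with respect to $f$ on the remaining event. Obtain $B$ by also requiring that this density, evaluated at $Z_{s_0}$, be at most a large constant.

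Finally, at the first tick at which the new parameter would violate (6), keep the previous parameter forever and continue with fresh randomness. □

The next lemma concerns a squared $\ell^r$ norm with $r$ close to 1. Using it as a strongly convex substitute for the $\ell^1$ norm goes back to Nemirovsky and Yudin (1983). Fix $r\in(1,2)$ with $3^{2m(r-1)/r}\le6/5$. For a nonnegative vector $u$, and a real vector $v$ that vanishes where $u$ does, put

$$
\Phi(u)=\|u\|_r^2,\qquad N_u(v)=\|u\|_r^{2-r}\sum_{\alpha:\,u_\alpha>0}u_\alpha^{r-2}v_\alpha^2 .
$$

**Lemma 2.2.** *(a) If $|v_\alpha|\le u_\alpha$ for all $\alpha$, then*

$$
\tfrac23(r-1)N_u(v)\le\Phi(u+v)+\Phi(u-v)-2\Phi(u)\le8N_u(v).
$$

*(b) If $u_\alpha=\sum_\beta u'_{\alpha\beta}$ and $v_\alpha=\sum_\beta v'_{\alpha\beta}$, where $\beta$ takes $3^m$ values, then $\Phi(u')\le\Phi(u)$ and $N_u(v)\le\frac65N_{u'}(v')$.*

**Proof.** (a) Discard the coordinates with $u_\alpha=0$. At a positive vector $a$,

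$$
\Phi''(a)[v,v]=2(r-1)N_a(v)+2(2-r)\|a\|_r^{2-2r}\Big(\sum_\alpha a_\alpha^{r-1}v_\alpha\Big)^2 .
$$

By the Cauchy–Schwarz inequality, this lies between $2(r-1)N_a(v)$ and $2N_a(v)$. For $|s|<1$ we have $(1-|s|)u\le u+sv\le2u$, and therefore

$$
\Big(\frac{1-|s|}2\Big)^{2-r}N_u(v)\le N_{u+sv}(v)\le\Big(\frac2{1-|s|}\Big)^{2-r}N_u(v).
$$

The second difference equals $\int_{-1}^1(1-|s|)\Phi''(u+sv)[v,v]\,ds$. Integration gives the constants $2^r(r-1)/(4-r)\ge\frac23(r-1)$ and $2^{4-r}/r\le8$.

(b) The first claim follows from $\sum_\beta(u'_{\alpha\beta})^r\le u_\alpha^r$. The Cauchy–Schwarz and Hölder inequalities give

$$
v_\alpha^2\le3^{m(r-1)}u_\alpha^{2-r}\sum_\beta(u'_{\alpha\beta})^{r-2}(v'_{\alpha\beta})^2,\qquad \|u\|_r\le3^{m(1-1/r)}\|u'\|_r .
$$

Hence $N_u(v)\le3^{2m(r-1)/r}N_{u'}(v')$. □

Now fix an $\eta$-regular process. To keep track of sums along its path we add a coordinate. Fix a tick $s\ge s_0$ and a measurable real function $g$. Let $y_s\in[0,1)$ be an independent variable with bounded density, and adjoin it to the filtration. For $t\ge s$ put

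$$
W_t=(Z_t,y_t),\qquad W_{t+1}=\phi(Z_{t+1},y_t),\qquad\phi(x,y)=(x,y+g(x)).
$$

In the *periodic* version the addition is modulo 1. In the *killed* version the process is killed when the second coordinate leaves $[0,1)$. In both versions we regard it as killed outside $B$, and test functions vanish after killing.

Let $\mu$ be the product of $f$ and Lebesgue measure on $[0,1)$. On its domain, $\phi$ is one-to-one and preserves $\mu$. The kernels act on the first coordinate of $\xi=(x,y)$, and $\nu(d\xi,d\xi')=\mu(d\xi)R(\xi,d\xi')$ is a symmetric probability measure. Unmarked norms are those of $L^2(\mu)$ or $L^2(f)$.

Let $\Lambda$ be a finite-valued *label* that is $\mathcal F_{s_1}$-measurable, where $s_1\ge s$. Attach to each value $\alpha$ a fixed *centre* $\theta^\alpha$ within $\frac12$ of $\theta^\circ$. For $t\ge s_1$, disintegrate

$$
\mathbb P(\Lambda=\alpha,\,W_t\in d\xi,\,\vartheta_t\in d\theta)=\mu(d\xi)M_\alpha(\xi,d\theta),
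$$

and put $a_\alpha(\xi)=M_\alpha(\xi,\mathbb R^m)$ and $F_\alpha(\xi,\xi')=\int c_\theta(x,x')M_\alpha(\xi,d\theta)$. We suppress $t$, and drop $\alpha$ to denote vectors. By (4) and the symmetry of $\nu$, the vector of densities after the next move, and before $\phi$ is applied, is

$$
\tilde a(\xi)=a(\xi)+\int\{F(\xi',\xi)-F(\xi,\xi')\}R(\xi,d\xi'). \tag{7}
$$

This also shows, by induction, that the densities exist and are bounded. Define functions of $(\xi,\xi')$ by

$$
u=\frac{a(\xi)+a(\xi')}2,\qquad d=\frac{a(\xi')-a(\xi)}2,\qquad j_\alpha=F_\alpha(\xi',\xi)-F_\alpha(\xi,\xi')-2c_{\theta^\alpha}d_\alpha .
$$

Thus $j$ is the error made in the net flux when $\vartheta_t$ is replaced by the centre. Set

$$
V_t=\int\Phi(a)\,d\mu,\qquad\mathcal D_t=\int N_u(d)\,d\nu,\qquad\mathcal J_t=\int N_u(j)\,d\nu ,
$$

and let $C_0=12000/(r-1)$ and $\rho=(2C_0)^{-1/2}$.

The following estimate is the main step. Halving a block doubles the number of blocks but divides the squared change of the parameter by four, a gain of the kind that underlies the integral of Young (1936). The choice of $r$ keeps the cost of refining the label below this gain.

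**Lemma 2.3.** *Let $I=\{s_1,\dots,s_1+\ell-1\}$, where $\ell$ is a power of two, and let $\delta>0$. Suppose that $|\theta^\alpha-\theta^\circ|+2\delta\le\rho$ for all $\alpha$. Suppose also that, on $B$, $|\vartheta_{s_1}-\theta^\Lambda|\le\delta$ and $|\vartheta_{t+1}-\vartheta_t|\le\delta/\ell$ for $t\in I$. Then*

$$
\sum_{t\in I}\mathcal J_t\le C_0\delta^2V_{s_1},\qquad V_{s_1+\ell}\le(1+8C_0\delta^2)V_{s_1}.
$$

**Proof.** We first prove an energy inequality. Put $z_\alpha=j_\alpha+(2c_{\theta^\alpha}-1)d_\alpha$. Then $z$ is antisymmetric in $(\xi,\xi')$, and

$$
u+z=a(\xi)+F(\xi',\xi)-F(\xi,\xi')\ge0,
$$

because $c_\theta<1$. Exchanging $\xi$ and $\xi'$ gives $u-z\ge0$. The map $\phi$ cannot increase the integral of $\Phi$. So (7), Jensen's inequality and Lemma 2.2(a) give

$$
V_{t+1}\le\int\Phi(u+z)\,d\nu=\tfrac12\int\{\Phi(u+z)+\Phi(u-z)\}\,d\nu\le\int\{\Phi(u)+4N_u(z)\}\,d\nu .
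$$

Likewise,

$$
V_t=\tfrac12\int\{\Phi(u+d)+\Phi(u-d)\}\,d\nu\ge\int\Phi(u)\,d\nu+\tfrac{r-1}3\mathcal D_t .
$$

By (5), $4N_u(z)\le8N_u(j)+32\rho^2N_u(d)$, and $32\rho^2\le(r-1)/6$. Hence

$$
V_{t+1}+\tfrac{r-1}6\mathcal D_t\le V_t+8\mathcal J_t . \tag{8}
$$

The second claim of the lemma therefore follows from the first. We prove the first by induction on $\ell$, for all blocks, labels and $\delta$ at once. Note that $C_0\delta^2\le1/8$.

If $\ell=1$, (5) gives $|j_\alpha|\le2\delta u_\alpha$. By convexity, $\mathcal J_{s_1}\le4\delta^2\int\Phi(u)\,d\nu\le4\delta^2V_{s_1}$.

If $\ell>1$, let $I'$ be either half of $I$, with first tick $s'$. Since $|\vartheta_{s'}-\theta^\Lambda|\le3\delta/2$ on $B$, there is an $\mathcal F_{s'}$-measurable $\beta\in\{-1,0,1\}^m$ with $|\vartheta_{s'}-\theta^\Lambda-\delta\beta|\le\delta/2$ there. Use the refined label $(\Lambda,\beta)$ with centres $\theta^{\alpha\beta}=\theta^\alpha+\delta\beta$, and mark its quantities by primes. It satisfies the hypotheses on $I'$ with $\delta/2$ in place of $\delta$. By Lemma 2.2(b), $V'_{s'}\le V_{s'}$. The induction hypothesis and (8) thus give

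$$
\sum_{I'}\mathcal J'_t\le\tfrac14C_0\delta^2V_{s'},\qquad\sum_{I'}\mathcal D'_t\le\frac{12}{r-1}V_{s'} .
$$

Since $a$ and $F$ are additive over $\beta$,

$$
j_\alpha=\sum_\beta\{j'_{\alpha\beta}+2(c_{\theta^{\alpha\beta}}-c_{\theta^\alpha})d'_{\alpha\beta}\}.
$$

Apply Lemma 2.2(b), (5) and the inequality $(x+y)^2\le\frac54x^2+5y^2$ to obtain

$$
\sum_{I'}\mathcal J_t\le\frac65\sum_{I'}\Big(\frac54\mathcal J_t'+20\delta^2\mathcal D_t'\Big)\le\Big(\frac38C_0+\frac{288}{r-1}\Big)\delta^2V_{s'}\le\frac25C_0\delta^2V_{s'} .
$$

For the first half, this bound and (8) show that $V_{s_1+\ell/2}\le\frac75V_{s_1}$. The two halves together contribute at most $\frac25(1+\frac75)C_0\delta^2V_{s_1}\le C_0\delta^2V_{s_1}$. □

**Lemma 2.4.** *Let $\eta\le\rho/2$, $L\ge1$ and $s\le s'\le Ls$. Let $a_s$ be the density of $W_s$. For a complex $v\in L^2(\mu)$, put $v_{s'}=v$ and $v_t=Q(v_{t+1}\circ\phi)$. Then*

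$$
\Big|\mathbb Ev(W_{s'})-\int a_sv_s\,d\mu\Big|\le C_L\sqrt\eta\,\|a_s\|\,(\|v\|^2-\|v_s\|^2)^{1/2},
$$

*where $C_L$ depends only on $L$, $D$ and $m$.*

**Proof.** Use a constant label with centre $\theta^\circ$. Then $V_t=\|a_t\|^2$ and $\mathcal J_t=\int j_t^2\,d\nu$. Choose a power of two $\ell$ with $\eta s/(2D)<\ell\le\eta s/D$. At most $3DL/\eta$ consecutive blocks of length $\ell$ cover $[s,s')$, and Lemma 2.3 applies to each with $\delta=\eta$. Hence

$$
\sum_{s\le t<s'}\mathcal J_t\le C_L^2\,\eta\,\|a_s\|^2,\qquad C_L^2=3C_0DL\,e^{24C_0DL}.
$$

Write $\hat v=v_{t+1}\circ\phi$ and

$$
\mathcal E(\hat v)=\langle\hat v,(I-Q)\hat v\rangle=\tfrac14\int|\hat v(\xi)-\hat v(\xi')|^2d\nu .
$$

Equation (7) reads $\tilde a_t=Qa_t+\int j_t(\cdot,\xi')R(\cdot,d\xi')$, and $j_t$ is antisymmetric. Therefore

$$
|\mathbb Ev_{t+1}(W_{t+1})-\mathbb Ev_t(W_t)|=\tfrac12\Big|\int j_t\,\{\hat v(\xi)-\hat v(\xi')\}\,d\nu\Big|\le\{\mathcal J_t\,\mathcal E(\hat v)\}^{1/2}.
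$$

Since $0\le Q\le I$,

$$
\mathcal E(\hat v)\le\|\hat v\|^2-\|Q\hat v\|^2\le\|v_{t+1}\|^2-\|v_t\|^2 . \tag{9}
$$

Sum over $t$ and use the Cauchy–Schwarz inequality. □

Let $p_s$ be the density of $\mathbb P(B,Z_s\in\cdot)$ with respect to $f$. Put

$$
A_s=\sum_{t\le s}g(Z_t),\qquad\operatorname{osc}(s,s')=\max_{s\le t\le s'}A_t-\min_{s\le t\le s'}A_t .
$$

Let $A^\circ_k=\sum_{t=1}^kg(Z_t^\circ)$, where $Z^\circ$ is the stationary chain with kernel $Q$. Let $O_g(\ell)$ be the expected oscillation of $A_0^\circ,\dots,A^\circ_\ell$. Finally, set $\eta_0=\min\{\rho/2,(10C_2)^{-2}\}$.

**Lemma 2.5.** *An $\eta$-regular process with $\eta\le\eta_0$ has the following properties.*

*(a) $\sup_s\|p_s\|\le2\|p_{s_0}\|$, $\ \limsup_s\|p_s\|\le2$, and $\limsup_s\|p_s-\mathbb P(B)\|\le10C_2\sqrt\eta$.*

*(b) For $s_0\le s\le s'\le2s$,*

$$
\mathbb E[1_B\min\{1,\operatorname{osc}(s,s')\}]\le2\|p_s\|\,O_g(s'-s)^{1/2}.
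$$

*(c) For $s_0\le s\le s'\le Ls$,*

$$
\big|\mathbb E[1_Be^{\mathrm i(A_{s'}-A_s)}]-\mathbb P(B)\,\mathbb Ee^{\mathrm iA^\circ_{s'-s}}\big|\le3C_L\sqrt\eta\,\|p_s\|+\|p_s-\mathbb P(B)\|.
$$

**Proof.** (a) Fix $T>s_0$ and $\varphi\in L^2(f)$. For $s=2^is_0<T$ and $s'=\min(2s,T)$, apply Lemma 2.4 with $g=0$, $y_s$ uniform and $v=Q^{T-s'}\varphi$. The spectral theorem and the bound $z^a(1-z^b)\le b/(a+b)$ on $[0,1]$ give

$$
\|v\|^2-\|v_s\|^2\le\frac{s'-s}{T-s}\|\varphi\|^2\le\frac{2s}T\|\varphi\|^2 .
$$

The differences in Lemma 2.4 telescope over $i$. Taking the supremum over $\|\varphi\|\le1$ yields

$$
\|p_T-Q^{T-s_0}p_{s_0}\|\le C_2\sqrt\eta\sum_{s=2^is_0<T}(2s/T)^{1/2}\|p_s\| . \tag{10}
$$

The coefficients $(2s/T)^{1/2}$ sum to less than 5, and $5C_2\sqrt\eta\le\frac12$. The first claim follows by induction on $T$.

As $T\to\infty$, the coefficient of each fixed $s$ tends to zero. Also $Q^{T-s_0}p_{s_0}\to\mathbb P(B)$ in $L^2(f)$, since $0\le Q\le I$ and only constants are invariant. So (10) gives $\limsup\|p_T\|\le1+\frac12\limsup\|p_T\|$, which is the second claim. Substituting it in (10) gives the third.

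(b) Use the killed version with $y_s$ uniform and $v=1$. Given the path of $Z$, the probability of being killed by tick $s'$ is $\min\{1,\operatorname{osc}(s,s')\}$. The same observation for $Z^\circ$ shows that $0\le v_s\le1$ and $\varepsilon:=\int(1-v_s)\,d\mu\le O_g(s'-s)$. Thus $\|1-v_s\|^2\le\varepsilon$ and $1-\|v_s\|^2\le2\varepsilon$. By Lemma 2.4, the expectation in (b) is at most $\|p_s\|\sqrt\varepsilon\,(1+C_2\sqrt{2\eta})\le2\|p_s\|\sqrt\varepsilon$.

(c) Use the periodic version with $g/(2\pi)$ in place of $g$, where $\pi$ now denotes the number. Give $y_s$ the density $1+\cos2\pi y$ and take $v=e^{2\pi\mathrm iy}$. Then

$$
\mathbb Ev(W_{s'})=\tfrac12\mathbb E[1_Be^{\mathrm i(A_{s'}-A_s)}],\qquad\int a_sv_s\,d\mu=\tfrac12f(p_s\chi),
$$

where $\chi(x)=\mathbb E[e^{\mathrm iA^\circ_{s'-s}}\mid Z_0^\circ=x]$. Since $|\chi|\le1$ and $\|a_s\|=\sqrt{3/2}\,\|p_s\|$, Lemma 2.4 gives the claim. □

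We now return to the slowed run itself, and write $\Omega^\circ=\{\limsup_t|\theta_t-\theta^\circ|<\eta_0\}$. Call $(b_n)$ a *scale* if $b_n/\sqrt n$ is positive and nondecreasing.

**Proposition 2.1.** *(a) If $g\in L^1(f)$ and $f(g)=0$, then $\max_{s\le T}|A_s|/T\to0$ in probability on $\Omega^\circ$.*

*(b) If $O_g(\ell)=O(b_\ell)$ for a scale $(b_n)$, then for all $a\ge0$ and $\varepsilon>0$,*

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\Omega^\circ,\ \max_{|s-an|\le\delta n,\ |s'-an|\le\delta n}|A_s-A_{s'}|>\varepsilon b_n\Big)=0 .
$$

**Proof.** By Lemma 2.1 it suffices to prove the claims on $B$ for an $\eta_0$-regular process. The first $s_0$ ticks are negligible. Oscillation is subadditive over adjacent intervals. Hence Lemma 2.5(a,b), applied to $g/b$, gives for every $b>0$

$$
\mathbb E[1_B\min\{1,\operatorname{osc}(s_0,T)/b\}]\le4\|p_{s_0}\|\sum_{s=2^is_0<T}\{O_g(s)/b\}^{1/2}. \tag{11}
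$$

In case (a), the ergodic theorem and uniform integrability give $O_g(\ell)=o(\ell)$. So (11) tends to zero for $b=T$.

In case (b), $b_\ell/b_n\le(\ell/n)^{1/2}$ for $\ell\le n$. If $a=0$, (11) with $T=\lfloor\delta n\rfloor$ and $b=b_n$ is $O(\delta^{1/4})$. If $a>0$ and $\delta$ is small, a single application of Lemma 2.5(b) gives the same order. □

**Proposition 2.2.** *Let $\Omega'\in\mathcal F_\infty$ be contained in $\{\theta_t\to\theta^\circ\}$, and let $L\ge1$. As $s\to\infty$,*

$$
\sup_g\ \max_{s\le s'\le Ls}\big|\mathbb E[1_{\Omega'}e^{\mathrm i(A_{s'}-A_s)}]-\mathbb P(\Omega')\,\mathbb Ee^{\mathrm iA^\circ_{s'-s}}\big|\to0,
$$

*where the supremum is over all measurable real $g$.*

**Proof.** Lemma 2.1 applies for every $\eta\le\eta_0$ and $\varepsilon>0$. By Lemma 2.5(a,c), the upper limit is at most $4\varepsilon+(6C_L+10C_2)\sqrt\eta$. These constants depend on neither $\eta$ nor $\varepsilon$. □

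### 2.3. Limit theorems for the weighted estimator

**Theorem 2.1.** *Assume $(B_1)$ and $(B_2)$. Almost surely on $\Omega_c$, $\theta_t\to\theta^*$. For every $h\in L^1(f)$, $\hat h_n\to f(h)$ in probability on $\Omega_c$.*

**Proof.** Consider first any run, on the event $\Omega^\circ$. There $n\le\tau_n\le2K_0n$ for large $n$, so Proposition 2.1(a) gives

$$
\tau_n^{-1}\sum_{t\le n}G_th(x_t)\to f(h)\quad\text{in probability}. \tag{12}
$$

Given the run, $\kappa G_t$ has bounded variance, and it has mean $w_t$ for large $t$. For bounded $h$, therefore, $n^{-1}\sum_{t\le n}(\kappa G_t-w_t)h(x_t)\to0$ almost surely. It follows that $\kappa\tau_n/\sum_{t\le n}w_t\to1$, and that $\hat h_n\to f(h)$ in probability for bounded $h$.

The $w_t$ are bounded above and away from zero, and $G_t\ge1$. So the estimator (1) of $|h|1\{|h|>K\}$ is at most a finite random multiple of the corresponding average in (12), with a multiple independent of $n$ and $K$. Letting $K\to\infty$ extends the convergence to all $h\in L^1(f)$.

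Countably many of the open balls with centre $\theta^\circ$ and radius $\eta_0(\theta^\circ)$ cover $\mathbb R^m$. Hence the convergence holds on $\Omega_c$.

For SAMC, let $\theta_\infty$ be the limit on $\Omega_c$. The series $\sum_t(\mathbf e_t-\pi)/(t+1)$ converges there. By Kronecker's lemma, the frequency of visits to $E_i$ tends to $\pi_i$. The estimator (1) of $f(E_i)$ then tends to $\pi_ie^{\theta_{\infty i}}/\sum_j\pi_je^{\theta_{\infty j}}$, which must equal $f(E_i)$. So $\theta_\infty-\theta^*$ is a constant vector, and it is zero by our normalization. □

When $\mathbb P(\Omega_c)=1$, taking indicators for $h$ and using bounded convergence recovers the conclusion of Theorem 2.1 of Liang (2009).

From now on $\theta^\circ=\theta^*$. Applying the proof above to $h=1/w^*$, for which $f(h)=1$, shows that $n^{-1}\sum_{t\le n}w_t\to1$ on $\{\theta_t\to\theta^*\}$. Thus for any run, in probability on that event,

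$$
\frac{\kappa\tau_n}n\to1,\qquad\frac1n\sum_{t\le n}w_t\varphi(x_t)\to f(\varphi)\quad\text{for every }\varphi\in L^1(f). \tag{13}
$$

**Theorem 2.2.** *Assume $(B_1)$ and $(B_2)$. Let $h\in L^2(f)$, and let $(b_n)$ be a scale such that*

$$
\mathbb E\max_{k\le n}|S_k^*|=O(b_n). \tag{14}
$$

*Then, for every real $\lambda$ and every event $\Omega'\subset\Omega_c$ determined by the run,*

$$
\mathbb E\big[1_{\Omega'}e^{\mathrm i\lambda n(\hat h_n-f(h))/b_n}\big]-\mathbb P(\Omega')\,\mathbb Ee^{\mathrm i\lambda S_n^*/b_n}\to0 .
$$

*In particular, if $\mathbb P(\Omega_c)>0$ and $S_n^*/b_n$ has a limit law, then $n(\hat h_n-f(h))/b_n$ has the same limit law given $\Omega_c$.*

**Proof.** Take $g=\bar h$. Consider any run, and an event $\Omega'\subset\{\theta_t\to\theta^*\}$ determined by it. We have

$$
\kappa A_{\tau_n}=S_n+U_n,\qquad U_n=\sum_{t\le n}(\kappa G_t-w_t)\bar h(x_t). \tag{15}
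$$

We first treat $U_n$. Given the run, its terms are independent. On $\Omega'$ all but finitely many of them are centred, with variance $w_t(w_t-\kappa)\bar h^2(x_t)$. By (13), the average of these variances tends in probability to $\varsigma^2=f((w^*-\kappa)\bar h^2)$. Applying (13) to $\bar h^21\{\bar h^2>K\}$ shows that $\max_{t\le n}\bar h^2(x_t)/n\to0$, and hence that $n^{-3/2}\sum_{t\le n}|\bar h(x_t)|^3\to0$, in probability. The $G_t$ have bounded conditional third moments.

By Lyapunov's theorem, applied along almost surely convergent subsequences, the conditional law of $U_n/\sqrt n$ tends to $N(0,\varsigma^2)$ in probability on $\Omega'$. With $\zeta=\lim\sqrt n/b_n<\infty$, this gives

$$
\mathbb E[1_{\Omega'}e^{\mathrm i\lambda\kappa A_{\tau_n}/b_n}]=e^{-\lambda^2\varsigma^2\zeta^2/2}\,\mathbb E[1_{\Omega'}e^{\mathrm i\lambda S_n/b_n}]+o(1). \tag{16}
$$

Next we bound $O_g$. The chain $Z^\circ$ is the slowed version of a $P_{\theta^*}$-chain started from $f$, and $f$ is at most a constant multiple of the oracle's marginal $f/w^*$. The slowed sums are linear between consecutive $\tau_n$, and $\tau_\ell\ge\ell$. So (15) for the oracle, (14), and Doob's inequality for $U_n$ give $O_g(\ell)=O(b_\ell+\sqrt\ell)=O(b_\ell)$.

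Let $T_n=\lfloor n/\kappa\rfloor$. By (13) and Proposition 2.1(b) with $a=1/\kappa$, $(A_{\tau_n}-A_{T_n})/b_n\to0$ in probability on $\Omega'$. This is the random-index argument of Anscombe (1952).

For small $\delta>0$, apply Proposition 2.2 to the function $\lambda\kappa g/b_n$, with $s=\lfloor\delta n\rfloor$ and $s'=T_n$. The omitted term $A_{\lfloor\delta n\rfloor}/b_n$ is controlled by Proposition 2.1(b) with $a=0$. For the stationary chain, $\mathbb E|A^\circ_{T_n}-A^\circ_{T_n-\lfloor\delta n\rfloor}|/b_n=O(\sqrt\delta)$. Letting $n\to\infty$ and then $\delta\to0$, we get

$$
\mathbb E[1_{\Omega'}e^{\mathrm i\lambda\kappa A_{\tau_n}/b_n}]=\mathbb P(\Omega')\,\mathbb Ee^{\mathrm i\lambda\kappa A^\circ_{T_n}/b_n}+o(1). \tag{17}
$$

Equations (16) and (17) hold for SAMC, by Theorem 2.1. They also hold for the oracle, with $\Omega'$ the whole space. The Gaussian factor in (16) is nonzero and is the same in both cases. Comparing the two gives

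$$
\mathbb E[1_{\Omega'}e^{\mathrm i\lambda S_n/b_n}]-\mathbb P(\Omega')\,\mathbb Ee^{\mathrm i\lambda S_n^*/b_n}\to0 .
$$

Since $S_n^*/b_n$ is bounded in $L^1$, the truncation inequality for characteristic functions shows that $S_n/b_n$ is tight on $\Omega'$. Finally, $n(\hat h_n-f(h))=S_n/(n^{-1}\sum_{t\le n}w_t)$, and the denominator tends to 1 by (13). □

Condition (14) concerns the fixed oracle chain only. We can now prove the main result.

**Theorem 2.3.** *Assume $(B_1)$, $(B_2)$ and $\mathbb P(\Omega_c)>0$, and write $\mathbb P_c=\mathbb P(\cdot\mid\Omega_c)$. For $h\in L^2(f)$ the following are equivalent.*

*(a) $H_0(h)<\infty$, that is, ordinary MH has finite asymptotic variance for $h$.*

*(b) The oracle variance (3) is finite, and $\sqrt n(\hat h_n-f(h))$ converges in distribution to $N(0,\sigma^2(h))$ under $\mathbb P_c$.*

*(c) The sequence $\sqrt n(\hat h_n-f(h))$ is tight under $\mathbb P_c$.*

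**Proof.** (a)⇒(b). By (2), $H_{\theta^*}(h)<\infty$. The Kipnis–Varadhan theorem gives $S_n^*/\sqrt n\Rightarrow N(0,\sigma^2(h))$. By Theorem 2.2, it remains to check (14) with $b_n=\sqrt n$. This is a known consequence of the forward–backward martingale decomposition (Lyons and Zheng, 1988; Wu, 1999), and we recall the argument.

Let $P=P_{\theta^*}$, $u=(\varepsilon+I-P)^{-1}(w^*\bar h)$ and $g_\varepsilon=(I-P)u$. Then

$$
g_\varepsilon(x^*_t)+g_\varepsilon(x^*_{t+1})=\{u(x^*_{t+1})-Pu(x^*_t)\}+\{u(x^*_t)-Pu(x^*_{t+1})\}.
$$

The two terms on the right are forward and backward martingale differences. Each has variance $\langle u,(I-P^2)u\rangle\le2\mathcal E_{\theta^*}(u)\le2H_{\theta^*}(h)$. Sum over $t$ and use Doob's inequality. With norms taken in $L^2(f/w^*)$ and an absolute constant $C$,

$$
\mathbb E\max_{k\le n}\Big|\sum_{t\le k}g_\varepsilon(x_t^*)\Big|^2\le Cn\{H_{\theta^*}(h)+\|g_\varepsilon\|^2\}.
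$$

As $\varepsilon\to0$, $g_\varepsilon\to w^*\bar h$ in $L^2(f/w^*)$, and (14) follows.

(b)⇒(c) is immediate.

(c)⇒(a). Take $g=\bar h$. By (13), (15) and the conditional normality of $U_n$, the sequence $A_{\tau_n}/\sqrt n$ is tight under $\mathbb P_c$. Since $A$ is linear between consecutive $\tau_n$, the Cauchy–Schwarz inequality gives

$$
\frac1T\sum_{s\le3T}1\{|A_s|>K\sqrt T\}\le\Big(\frac1T\sum_{n\le3T}G_n^2\Big)^{1/2}\Big(\frac2T\sum_{n\le3T}1\{|A_{\tau_n}|>K\sqrt T\}\Big)^{1/2}.
$$

The first factor is tight. The second tends to zero in probability as $K\to\infty$, uniformly in $T$. The left side is at most 3. We can therefore fix $K$ such that, for all large $T$,

$$
T^{-1}\sum_{s\le3T}\mathbb P_c(|A_s|>K\sqrt T)\le1/20 .
$$

In particular, some $s\in(T,2T]$ has $\mathbb P_c(|A_s|>K\sqrt T)\le1/20$. Put $\lambda=1/(20K)$ and $\varepsilon=\lambda/\sqrt T$. The average over $0\le k<T$ of $\mathbb E_ce^{\mathrm i\varepsilon(A_{s+k}-A_s)}$ is then within $3/10$ of 1. By Proposition 2.2 with $L=2$,

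$$
\Big|\frac1T\sum_{k<T}\mathbb Ee^{\mathrm i\varepsilon A_k^\circ}\Big|\ge\frac12\qquad\text{for large }T. \tag{18}
$$

Define $v_0=1$, $\hat v_k=e^{\mathrm i\varepsilon g}v_k$, $v_{k+1}=Q\hat v_k$ and $\bar v_T=T^{-1}\sum_{k<T}v_k$. Then $|v_k|\le1$, and (18) says that $|f(\bar v_T)|\ge\frac12$. Here $\mathcal E=\kappa\mathcal E_{\theta^*}$, and $\sum_k\mathcal E(\hat v_k)\le1$ as in (9). For bounded real $u$,

$$
f(uv_{k+1})-f(uv_k)=f\big(u(e^{\mathrm i\varepsilon g}-1)v_k\big)-f\big(u(I-Q)\hat v_k\big).
$$

Summing over $k<T$ and using the Cauchy–Schwarz inequality gives

$$
T\,\big|f\big(u(e^{\mathrm i\varepsilon g}-1)\bar v_T\big)\big|\le2\sup|u|+\{T\mathcal E(u)\}^{1/2}.
$$

Divide by $T\varepsilon=\lambda\sqrt T$. Since $(e^{\mathrm i\varepsilon g}-1)/\varepsilon\to\mathrm ig$ in $L^1(f)$,

$$
\limsup_T|f(ug\bar v_T)|\le\mathcal E(u)^{1/2}/\lambda .
$$

Moreover, $\mathcal E(v_{k+1})\le\mathcal E(\hat v_k)$, so $\mathcal E(\bar v_T)\le1/T$ by convexity. Every weak limit point of $\bar v_T-f(\bar v_T)$ in $L^2(f)$ has zero energy and zero mean, and therefore vanishes. Thus $f(ug\bar v_T)=f(ug)f(\bar v_T)+o(1)$.

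We conclude that $|f(ug)|\le2\mathcal E(u)^{1/2}/\lambda$ for every bounded real $u$. Hence $H_{\theta^*}(h)\le4\kappa/\lambda^2$, and $H_0(h)<\infty$ by (2). □

**Corollary 2.1.** *Assume $(B_1)$ and $(B_2)$. Suppose that $\theta_t$ converges almost surely and that $P_\theta$ is geometrically ergodic for some $\theta$. Then $\sqrt n(\hat h_n-f(h))\Rightarrow N(0,\sigma^2(h))$ for every $h\in L^2(f)$.*

**Proof.** A geometrically ergodic reversible kernel has an $L^2$ spectral gap (Roberts and Rosenthal, 1997). So $H_\theta(h)<\infty$ for every $h\in L^2(f)$, and Theorem 2.3 applies. □

The corollary covers the setting of Liang (2009) with the gain $(B_2)$. His drift and minorization conditions give geometric ergodicity, and almost sure convergence is the result of Liang et al. (2007) quoted as his equation (7).

The update rule entered the proofs only through the bound on its increments and the identification of its limit. Theorems 2.2 and 2.3 therefore hold for every run, with $\Omega_c$ replaced by $\{\theta_t\to\theta^*\}$.

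## 3. An illustrative example

We attach a heavy-tailed coordinate to the 10-state distribution $f_1$ of Liang (2009, Section 3). Let $\mathcal X=\{1,\dots,10\}\times\{0,1,2,\dots\}$ and

$$
f(i,k)=f_1(i)f_2(k),\qquad f_2(k)\propto(k+2)^{-a}\{\log(k+2)\}^{-c},\qquad a>1,\ c\ge0 .
$$

Let $T$ be the Metropolis kernel for $f_2$ with proposals $k\pm1$, and let $q_1$ be a symmetric stochastic matrix with positive entries. Use the proposal $q((i,k),(j,l))=q_1(i,j)T(k,l)$. Partition the space according to the first coordinate, take $\pi$ uniform, and update with $J(x_{t+1})$ and the gain $(B_2)$.

Since $T$ is $f_2$-reversible, the acceptance probability does not involve $k$ or $l$. The first coordinate and $\theta_t$ therefore form a SAMC run on ten states. Corollary 1 of Fort et al. (2017) gives almost sure convergence of the normalized weights to the subregion probabilities when the target is bounded above and away from zero, the proposal is symmetric and bounded away from zero, and the steps are nonincreasing, nonsummable and square summable. It applies here with steps $e^{\gamma_t}-1$, so $\mathbb P(\Omega_c)=1$. The second coordinate moves only on acceptance, so its speed depends on $\theta_t$ throughout the tail.

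Let $h(i,k)=k^b$, where $b>0$ and $a>2b+1$, so that $h\in L^2(f)$. Let $\mathcal E_T$ and $H_T$ be the analogues of $\mathcal E_0$ and $H_0$ for $T$. We have $\mathcal E_0(u)\ge\sum_if_1(i)q_1(i,i)\mathcal E_T(u(i,\cdot))$ for every $u$, and $\mathcal E_0(u)\le\mathcal E_T(u)$ when $u$ depends only on $k$. Hence

$$
H_T(h)\le H_0(h)\le H_T(h)/\min_iq_1(i,i).
$$

Summation by parts gives

$$
H_T(h)=\sum_{k\ge0}\frac{\big\{\sum_{l>k}f_2(l)\bar h(l)\big\}^2}{f_2(k)T(k,k+1)},
$$

and the terms are of exact order $k^{2b+2-a}(\log k)^{-c}$.

By Theorem 2.3, the SAMC estimator satisfies the CLT with the oracle variance if $a>2b+3$, or if $a=2b+3$ and $c>1$. In all remaining cases it is not $\sqrt n$-consistent. For every $a>1$, some admissible $b$ falls in the latter group. By Corollary 2.1, none of the kernels $P_\theta$ is geometrically ergodic, so the example lies outside the conditions of Liang (2009).

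## Appendix

$(B_1)$ The space $\mathcal X$ is standard Borel. The target $f$ and the jointly measurable proposal $q$ are densities with respect to a $\sigma$-finite measure $dx$. We have $f>0$ on $\mathcal X$, and proposals outside $\mathcal X$ are rejected. There are $m\ge2$ subregions, each with $f(E_i)>0$. The kernel $P_0$ is $f$-irreducible: from every point it reaches every set of positive $f$-measure with positive probability.

$(B_2)$ The gain is $\gamma_t=t_0/\max(t_0,t)$, for an arbitrary $t_0>0$.

## References

Andrieu, C., Moulines, E., 2006. On the ergodicity properties of some adaptive MCMC algorithms. Ann. Appl. Probab. 16, 1462–1505.

Anscombe, F.J., 1952. Large-sample theory of sequential estimation. Proc. Cambridge Philos. Soc. 48, 600–607.

Atchadé, Y.F., Fort, G., 2012. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. Bernoulli 18, 975–1001. arXiv:0911.0221.

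Benaïm, M., Bréhier, C.-E., 2019. Convergence analysis of adaptive biasing potential methods for diffusion processes. Commun. Math. Sci. 17, 81–130.

Brown, A., Rosenthal, J.S., Zhou, Q., 2026. Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Delyon, B., Portier, F., 2018. Asymptotic optimality of adaptive importance sampling. Adv. Neural Inf. Process. Syst. 31.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., Stoltz, G., 2015. Convergence of the Wang–Landau algorithm. Math. Comp. 84, 2297–2327.

Fort, G., Jourdain, B., Lelièvre, T., Stoltz, G., 2017. Self-healing umbrella sampling: convergence and efficiency. Stat. Comput. 27, 147–168. arXiv:1410.2109.

Fort, G., Moulines, E., Priouret, P., Vandekerkhove, P., 2014. A central limit theorem for adaptive and interacting Markov chains. Bernoulli 20, 457–485.

Kipnis, C., Varadhan, S.R.S., 1986. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys. 104, 1–19.

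Laitinen, P., Vihola, M., 2024. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Liang, F., 2009. On the use of stochastic approximation Monte Carlo for Monte Carlo integration. Statist. Probab. Lett. 79, 581–587.

Liang, F., Liu, C., Carroll, R.J., 2007. Stochastic approximation in Monte Carlo computation. J. Amer. Statist. Assoc. 102, 305–320.

Lyons, T.J., Zheng, W., 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 249–271.

Malefaki, S., Iliopoulos, G., 2008. On convergence of properly weighted samples to the target distribution. J. Statist. Plann. Inference 138, 1210–1225.

Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley, New York.

Roberts, G.O., Rosenthal, J.S., 1997. Geometric ergodicity and hybrid Markov chains. Electron. Comm. Probab. 2, 13–25.

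Sahu, S.K., Zhigljavsky, A.A., 2003. Self-regenerative Markov chain Monte Carlo with adaptation. Bernoulli 9, 395–422.

Wang, F., Landau, D.P., 2001. Efficient, multiple-range random walk algorithm to calculate the density of states. Phys. Rev. Lett. 86, 2050–2053.

Wu, L., 1999. Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. Ann. Inst. H. Poincaré Probab. Statist. 35, 121–141.

Young, L.C., 1936. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67, 251–282.
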